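\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Real}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathrm E}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\bx}{\mathbf x}
\newcommand{\hx}{\widehat{\mathbf x}}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bsigma}{\boldsymbol\sigma}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\nE}[1]{\|#1\|_{\mathrm E}}

\title{On the convergence rate of the gradient descent method with floating-point roundoff errors: short proofs and a correction}
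\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia, Massei, Hochstenbach, and Koren have stated two convergence theorems for the gradient descent method on convex problems in floating-point arithmetic, one for general rounding and one for stochastic rounding. We shorten their analysis by merging the errors of the gradient evaluation and of the multiplication into one relative error. For general rounding, we prove their theorem in a slightly stronger form. The theorem for stochastic rounding is false as stated, which we show by one-dimensional examples in {\sf bfloat16}. One short argument gives both of its bounds, and their variants for biased rounding, with the original constants for stepsizes up to $1/(2L)$, where $L$ is the Lipschitz constant of the gradient. For stepsizes up to $1/L$, it gives the same bounds with an explicit additional term, which cannot be omitted in general.
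\end{abstract}

\section{Introduction}\label{sec:intro}

Short number formats save memory and time, at the price of roundoff errors that may be as large as the updates of an iterative method. For the gradient descent method (GD), rounding to the nearest may erase an update entirely. Stochastic rounding ($\SR$) retains it on average, and the experiments of Gupta et al.~\cite{gupta} have made this scheme popular for training neural networks; see \cite{croci} for a survey.

Xia, Massei, Hochstenbach, and Koren \cite{xia} analyze all the roundoff errors of a GD iteration for a convex function $f$ with an $L$-Lipschitz gradient. They first give a rate for general rounding \cite[Thm.~5]{xia}. Their main result \cite[Thm.~6]{xia} concerns $\SR$ in the absence of stagnation, and asserts that
\begin{equation}\label{eq:claim}
\E\,[\,f(\hx^{(k)})-f(\bx^*)\,]\le\frac{2L\chi^2}{4+L\,t\,k\,\gamma}
\qquad\text{for}\quad t\le\frac1{L\,(1+2u)^2}.
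\end{equation}
Here $t$ is the stepsize, $u$ is the unit roundoff, $\chi$ bounds the distance of the iterates to the minimizer $\bx^*$, and $\gamma$ depends on the accuracy of the gradient. A variant for biased rounding is given in \cite[Cor.~7]{xia}. The proofs expand the descent inequality in the individual errors and estimate the mixed terms separately for each set of hypotheses. We know of no other proof of these bounds.

Related work includes the fixed-point analyses of Li et al.~\cite{li}, whose bounds contain an additive rounding term, and of Xia, Massei, and Hochstenbach \cite{xiaPL}, where the subtraction is exact. Kim and Park \cite{kim} prove that the error caused by $\SR$ can persist for exponentially many steps on fixed-point grids. GD with a relative gradient error has its own literature; see Vernimmen and Glineur \cite{vg} and the references therein. Closest to our argument is the descent lemma of Ajalloeian and Stich \cite[Sec.~4.1]{as} for biased stochastic gradients. We reuse its short computation, together with the classical recursion of Nesterov \cite[Thm.~2.1.14]{nesterov}.

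In this paper, we reduce the floating-point setting to these standard arguments by two elementary lemmas. The results are the following.
\begin{enumerate}
\item We prove \cite[Thm.~5]{xia} in full, after fixing an index range in its hypothesis.
\item We prove the four bounds of \cite[Thm.~6, Cor.~7]{xia} at once for $t\le 1/(2L)$, and with an additional term for $t\le1/L$. Only the rounding of the subtraction has to be unbiased.
\item We show that all four bounds are false on the stepsize range in \eqref{eq:claim}.
\end{enumerate}
Thus the second item falls short of the printed statement, and the third shows that some change is necessary. The proof in \cite{xia} infers from the unbiasedness of $\SR$ that rounding the new iterate does not change the expectation of $f$. By Jensen's inequality, this expectation increases whenever $f$ is strictly convex and the rounding is inexact. Table~\ref{tab:summary} relates our statements to those of \cite{xia}.\footnote{All references to \cite{xia} concern the arXiv text. We have not compared it with the journal version.}

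\begin{table}[htb]
\centering\footnotesize
\caption{Overview of the results.}\label{tab:summary}
\begin{tabular}{llll}\hline
\rule{0pt}{2.4ex}Statement in \cite{xia} & Stepsize & Outcome & Reference\\\hline
\rule{0pt}{2.4ex}Thm.~5 & $Lt\le1$ & Holds & Theorem~\ref{thm:general}\\
Thm.~6, Cor.~7 & $Lt\le1/2$ & Hold & Corollary~\ref{cor:sr}\\
Thm.~6, Cor.~7 & $1/2<Lt\le1$ & Hold with an additional term & Corollary~\ref{cor:sr}\\
Thm.~6, Cor.~7 & $Lt\le(1+2u)^{-2}$ & False without that term & Examples~\ref{ex:one} and~\ref{ex:two}\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:rounding} collects the facts on rounding that we need, and Section~\ref{sec:gd} contains the two lemmas. The convergence theorems are proved in Section~\ref{sec:convergence}. The counterexamples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Number system and rounding schemes}\label{sec:rounding}

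\subsection{Floating-point numbers}
Let $\F$ be a binary floating-point system with unit roundoff $u$ \cite[Sec.~2.1]{higham}. As usual, we exclude overflow and underflow. A \emph{gap} is an interval between two consecutive elements of $\F$. The lengths of neighboring gaps differ by at most a factor $2$.

For $z\in\Real$, let $\lfloor z\rfloor\le z\le\lceil z\rceil$ be the closest elements of $\F$ on either side; then $\lceil z\rceil-\lfloor z\rfloor\le2u\,|z|$. A \emph{rounding scheme} is any rule, deterministic or random, that returns one of these two numbers. Its relative error is at most $2u$. This includes the biased scheme $\SR_\varepsilon$ of \cite{xia}, whose precise definition we will not need.

\subsection{Stochastic rounding}
For $z\notin\F$, the scheme $\SR$ returns $\lceil z\rceil$ with probability $(z-\lfloor z\rfloor)/(\lceil z\rceil-\lfloor z\rfloor)$, using fresh randomness at each call. Its error has mean zero and variance (cf.~\cite{elarar})
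\begin{equation}\label{eq:var}
(z-\lfloor z\rfloor)\,(\lceil z\rceil-z)\le\tfrac14\,(\lceil z\rceil-\lfloor z\rfloor)^2\le u^2z^2.
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and $\nE{\by}:=(\E\,\|\by\|^2)^{1/2}$ for the mean square norm of a random vector.

\section{Gradient descent with roundoff errors}\label{sec:gd}

Let $f:\Real^n\to\Real$ be differentiable, let $t>0$, and write $\bg^{(j)}:=\nabla f(\hx^{(j)})$. The iteration of \cite{xia} starts from $\hx^{(0)}\in\F^n$ and reads
\begin{subequations}\label{eq:gd}
\begin{align}
\bs^{(j)}&=t\,(\bg^{(j)}+\bsigma_1^{(j)})\circ(\mathbf 1+\bdelta_2^{(j)}),\label{eq:mult}\\
\bz^{(j+1)}&=\hx^{(j)}-\bs^{(j)},\\
\hx^{(j+1)}&=\bz^{(j+1)}+\bsigma_3^{(j)},\label{eq:sub}
\end{align}
\end{subequations}
where $\circ$ is the entrywise product. The errors $\bsigma_1$, $\bdelta_2$, and $\bsigma_3$ come from the gradient evaluation, the rounding of the product, and the rounding of the difference, respectively. For a constant $c\ge0$, they satisfy
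\begin{equation}\label{eq:errors}
|\sigma_{1,i}^{(j)}|\le c\,u\,(|g_i^{(j)}|+1),\qquad
|\delta_{2,i}^{(j)}|\le2u,\qquad
|\sigma_{3,i}^{(j)}|\le2u\,|z_i^{(j+1)}|.
\end{equation}
The first inequality is the error model \cite[(9)]{xia}; the other two hold for every rounding scheme. When discussing a single step, we drop the iteration index and mark the quantities at $\hx^{(j+1)}$ by the subscript $+$.

\subsection{Merging two sources of errors}
Define $\be^{(j)}$ by $\bs^{(j)}=t\,(\bg^{(j)}+\be^{(j)})$. The next lemma is the only place where we estimate $\bsigma_1$ and $\bdelta_2$.

\begin{lemma}\label{lem:relative}
Let $a>0$, $m\ge1$, and $u\le\frac a{c+4a+4}$. If $\nE{\bg}\ge m\,a^{-1}\sqrt n\,c\,u$, then
\[
\nE{\be}\le(1+\tfrac1m)\,a\,\nE{\bg}.
\]
The same holds for a single realization, with $\|\cdot\|$ in place of $\nE{\cdot}$.
\end{lemma}
\begin{proof}
By \eqref{eq:errors}, $|e_i|\le2u\,|g_i|+(1+2u)\,c\,u\,(|g_i|+1)$. The triangle inequality, in either norm, gives
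\[
\nE{\be}\le\big(2u+(1+2u)(c\,u+\tfrac am)\big)\,\nE{\bg}.
\]
As $c\,u+\frac am\le2a$, the factor is at most $u\,(2+c+4a)+\frac am\le a+\frac am$.
\end{proof}

\subsection{Non-stagnation as a variance bound}
Scenario~1 of \cite{xia} is the situation in which rounding to the nearest would erase no entry of the update. That is, in every step and almost surely,
\begin{equation}\label{eq:nostag}
|s_i^{(j)}|>\tfrac12\,h_i^{(j)},\qquad i=1,\dots,n,
\end{equation}
where $h_i^{(j)}$ is the length of the gap next to $\widehat x_i^{(j)}$ in the direction of the step. The formula \cite[(11)]{xia}, taken literally, allows either of the two adjacent gaps. This matters only when $|\widehat x_i^{(j)}|$ is a power of two, and we treat that reading at the end of Section~\ref{sec:convergence}.

\begin{lemma}\label{lem:variance}
If \eqref{eq:nostag} holds and \eqref{eq:sub} is evaluated by $\SR$, then $\nE{\bsigma_3}\le\nE{\bs}$.
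\end{lemma}
\begin{proof}
Condition on $\hx$ and $\bs$, and consider an entry $z=\widehat x-s\notin\F$. By symmetry, we may assume $z>\widehat x$. Put $h:=\lceil z\rceil-\lfloor z\rfloor$. If $\lfloor z\rfloor=\widehat x$, then $h\le2|s|$ by \eqref{eq:nostag}. Otherwise, $[\widehat x,z]$ contains the gap ending at $\lfloor z\rfloor$, which has length at least $h/2$, so again $h\le2|s|$. By \eqref{eq:var}, the variance is at most $s^2$. Sum over the entries and take expectations.
\end{proof}

\section{Convergence analysis for convex problems}\label{sec:convergence}

The following hypotheses are common to both theorems. They are those of \cite{xia}, with a slightly larger range of stepsizes.

\begin{assumption}\label{ass}
The function $f$ is convex, has a minimizer $\bx^*$, and has an $L$-Lipschitz gradient. The errors obey \eqref{eq:errors}, $u\le\frac a{c+4a+4}$ for some $a>0$, and $0<t\le1/L$.
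\end{assumption}

Our only external tool is the standard inequality \cite[Thm.~2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\,\|\nabla f(\by)-\nabla f(\bx)\|^2\le f(\by)-f(\bx)-\nabla f(\bx)^T(\by-\bx)\le\tfrac L2\,\|\by-\bx\|^2,
\end{equation}
valid for such $f$ and all $\bx,\by\in\Real^n$. In particular,
\begin{equation}\label{eq:basic}
f(\bx)-f(\bx^*)\le\|\nabla f(\bx)\|\,\|\bx-\bx^*\|
\quad\text{and}\quad
f(\bx)-f(\bx^*)\le\tfrac L2\,\|\bx-\bx^*\|^2.
\end{equation}

\subsection{On general rounding}
Consider one run of $k$ steps with arbitrary rounding schemes. Put $\Delta_j:=f(\hx^{(j)})-f(\bx^*)$ and, as in \cite{xia},
\[
\chi:=\max_{0\le j\le k}\|\hx^{(j)}-\bx^*\|,\qquad
\zeta:=\min_{0\le j\le k}\Delta_j,\qquad
\theta^{(j)}:=f(\hx^{(j+1)})-f(\bz^{(j+1)}).
\]
We suppose $\zeta>0$, so that the numbers $\alpha_j$ below are defined.

\begin{theorem}\label{thm:general}
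Let Assumption~\ref{ass} hold with $a<\frac12$. If, for $j=0,\dots,k-1$,
\begin{equation}\label{eq:precision}
\|\bg^{(j)}\|\ge a^{-1}\sqrt n\,c\,u
\quad\text{and}\quad
u\,\|\bg^{(j+1)}\|\,\|\bz^{(j+1)}\|\le\frac{(1-2a)\,t\,\zeta^2}{4\chi^2},
\end{equation}
then
\[
\Delta_k\le\frac{2L\chi^2}{4+L\,t\,(1-2a)\sum_{j=0}^{k-1}\max\{1,1-\alpha_j\}},
\qquad\text{where}\quad\alpha_j:=\frac{2\chi^2\,\theta^{(j)}}{t\,(1-2a)\,\zeta^2}\le1.
\]
\end{theorem}
\begin{proof}
Let $q:=(1-2a)\,t/(2\chi^2)$ and fix a step. By convexity and \eqref{eq:precision},
$\alpha\,q\,\zeta^2=\theta\le\|\bg_+\|\,\|\bsigma_3\|\le q\,\zeta^2$, so $\alpha\le1$. Lemma~\ref{lem:relative} gives $\|\be\|\le2a\,\|\bg\|$. For any $\by$, with $\bp:=\nabla f(\by)$, the lower bound in \eqref{eq:smooth} and then \eqref{eq:basic} yield
\begin{align*}
f(\hx)-f(\by)-\bp^T(\bz-\by)
&\ge t\,\bp^T(\bg+\be)+\tfrac t2\,\|\bg-\bp\|^2
=\tfrac t2\,(\|\bg\|^2+\|\bp\|^2)+t\,\bp^T\be\\
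&\ge(1-2a)\,t\,\|\bg\|\,\|\bp\|\ge2q\,\Delta\,\chi\,\|\bp\|.
\end{align*}
The choice $\by=\hx_+$ gives $\Delta-\Delta_+\ge2q\,\Delta\,\Delta_+-q\,\zeta^2\ge q\,\Delta\,\Delta_+$.

If $\alpha<0$, then $f(\hx_+)<f(\bz)$, and the choice $\by=\bz$ gives $\Delta-\Delta_+\ge2q\,\Delta\,\chi\,\|\bp\|$. Put $\beta:=q\,\zeta^2/\Delta_+$, so that $0<\beta\le qL\chi^2/2<1$. We have $f(\bz)-f(\hx_+)=\beta\,|\alpha|\,\Delta_+$ and $\|\bz-\hx_+\|\le q\,\zeta^2/\|\bg_+\|\le\beta\chi$. Evaluating the tangent plane of $f$ at $\bz$ in the points $\hx_+$ and $\bx^*$, we get
\[
|\alpha|\,\Delta_+\le\chi\,\|\bp\|
\quad\text{and}\quad
(1+\beta\,|\alpha|)\,\Delta_+\le(1+\beta)\,\chi\,\|\bp\|.
\]
Adding $1-\beta$ times the first inequality to the second shows that $(1-\alpha)\,\Delta_+\le2\chi\,\|\bp\|$.

Hence $1/\Delta_+-1/\Delta\ge q\max\{1,1-\alpha\}$ in every step. Sum over the steps and use $1/\Delta_0\ge2/(L\chi^2)$.
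\end{proof}

Replacing the maximum by $1-\alpha_j\ge0$ gives \cite[Thm.~5]{xia}, which assumes the larger gradient threshold $a^{-1}(2+4u+\sqrt a)\sqrt n\,c\,u$. The second condition in \eqref{eq:precision} is printed there for $\bz^{(0)},\dots,\bz^{(k-1)}$. Since $\bz^{(0)}$ is not defined, we have stated it for $\bz^{(1)},\dots,\bz^{(k)}$, which is how it is used in \cite{xia}. The case $\alpha<0$ above also closes a gap: the estimate $\theta/(\Delta\,\Delta_+)\le\theta/\zeta^2$ in the original proof is justified only for $\theta\ge0$.

\subsection{On stochastic rounding without stagnation}
We turn to the main result, whose proof does not use Theorem~\ref{thm:general}. Now $\Delta_j:=\E\,[\,f(\hx^{(j)})-f(\bx^*)\,]$, and $\chi>0$ is any constant such that $\nE{\hx^{(j)}-\bx^*}\le\chi$ for $j=0,\dots,k$. The largest distance over all realizations is one such constant. Further, let
\[
v:=\max_{0\le j<k}\nE{\bsigma_3^{(j)}}\le u\max_{1\le j\le k}\nE{\bz^{(j)}},
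\]
where the inequality follows from \eqref{eq:var}.

\begin{theorem}\label{thm:sr}
Let Assumption~\ref{ass} hold, and let $m\ge1$ satisfy $\rho:=(1+\frac1m)\,a<1$. Evaluate \eqref{eq:mult} by any rounding scheme and \eqref{eq:sub} by $\SR$. If \eqref{eq:nostag} holds and $\E\,\|\bg^{(j)}\|\ge m\,a^{-1}\sqrt n\,c\,u$ for $j=0,\dots,k-1$, then
\begin{equation}\label{eq:main}
\Delta_k\le\frac{2L\chi^2}{4+L\,t\,k\,(1-\rho^2)}+\phi,
\qquad
\phi:=\frac{\chi\,v}t\,\sqrt{\frac{\max\{2Lt-1,\,0\}}{1-\rho^2}}.
\end{equation}
In particular, $\phi=0$ for $t\le1/(2L)$.
\end{theorem}
\begin{proof}
Let $q:=(1-\rho^2)\,t/(2\chi^2)$. We have $\hx_+-\hx=\bsigma_3-\bs$, where $\bsigma_3$ has mean zero given $\hx$ and $\bs$. The upper bound in \eqref{eq:smooth} and the identity $\|\bs-t\bg\|^2=t^2\|\be\|^2$ give
\begin{align}
\Delta_+-\Delta
&\le-\E\,[\,\bg^T\bs\,]+\tfrac L2\,\big(\nE{\bs}^2+\nE{\bsigma_3}^2\big)\nonumber\\
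&=-\tfrac t2\,\big(\nE{\bg}^2-\nE{\be}^2\big)-\tfrac{1-Lt}{2t}\,\nE{\bs}^2+\tfrac L2\,\nE{\bsigma_3}^2\nonumber\\
&\le-\tfrac t2\,(1-\rho^2)\,\nE{\bg}^2+\tfrac{2Lt-1}{2t}\,\nE{\bsigma_3}^2.\label{eq:descent}
\end{align}
The last line uses Lemma~\ref{lem:relative}, which applies since $\nE{\bg}\ge\E\,\|\bg\|$, and Lemma~\ref{lem:variance}. By \eqref{eq:basic} and the Cauchy--Schwarz inequality, $\Delta\le\chi\,\nE{\bg}$. Therefore
\[
\Delta_{j+1}\le\Delta_j-q\,\Delta_j^2+q\,\phi^2.
\]

It remains to show $\Delta_k\le B_k+\phi$, where $1/B_j:=2/(L\chi^2)+jq$. By \eqref{eq:basic}, $\Delta_j\le B_0$ for all $j\le k$, so we may assume $\phi\le B_0$. The map $y\mapsto y-qy^2$ increases on $[0,2B_0]$, because $4qB_0\le1$. Thus $\Delta_j\le B_j+\phi$ implies
\[
\Delta_{j+1}\le B_j+\phi-q\,(B_j+\phi)^2+q\,\phi^2\le B_j\,(1-qB_j)+\phi\le\frac{B_j}{1+qB_j}+\phi=B_{j+1}+\phi,
\]
and the claim follows by induction.
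\end{proof}

The constants of \cite{xia} correspond to two values of $m$.

\begin{corollary}\label{cor:sr}
Let Assumption~\ref{ass} and \eqref{eq:nostag} hold, with rounding as in Theorem~\ref{thm:sr}, and let $0\le b\le a^2/9$. Then
\[
\E\,[\,f(\hx^{(k)})-f(\bx^*)\,]\le\frac{2L\chi^2}{4+L\,t\,k\,\gamma}+\phi
\]
in each of the following cases:

(i) $\gamma=1+2b-2a$, if $a<\frac12$ and $\E\,\|\bg^{(j)}\|\ge a^{-1}(2+\sqrt a)\sqrt n\,c\,u$ for all $j<k$;

(ii) $\gamma=1+2b-2a^2$, if $a<\frac12\sqrt2$ and $\E\,\|\bg^{(j)}\|\ge3\,a^{-1}\sqrt n\,c\,u$ for all $j<k$.

\noindent Here $\phi$ is given by \eqref{eq:main}, with $\rho=\frac32a$ in (i) and $\rho=\frac43a$ in (ii).
\end{corollary}
\begin{proof}
For (i), take $m=2$; then $\rho^2+2b\le4a^2\le2a<1$. For (ii), take $m=3$; then $\rho^2+2b\le2a^2<1$.
\end{proof}

With $b=0$ and $\phi$ deleted, these are the assertions of \cite[Thm.~6]{xia} for the stepsizes in \eqref{eq:claim}. That theorem requires in addition that \eqref{eq:mult} is evaluated by $\SR$ and, in part (ii), that
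\begin{equation}\label{eq:uncorrelated}
\E\,[\,\sigma_{1,i}^{(j)}\,g_i^{(j)}\,]=0.
\end{equation}
In \cite[Cor.~7]{xia}, the product is rounded by $\SR_\varepsilon$ with $0<\varepsilon<1$, the factor $2+\sqrt a$ is increased by $4\varepsilon u$, and the bounds are asserted for some $0<b\le2\varepsilon u$. We may take $b=\min\{2\varepsilon u,\,a^2/9\}$. Since this works for every rounding of the product, the mere existence of such a $b$ does not show an advantage of the bias.

Two variations can be read off from \eqref{eq:descent}.

\textbf{Other non-stagnation conditions.} Suppose that Lemma~\ref{lem:variance} is replaced by $\nE{\bsigma_3}^2\le\nu\,\nE{\bs}^2$ with $\nu>0$. Then $2Lt-1$ becomes $((1+\nu)Lt-1)/\nu$ in \eqref{eq:descent} and \eqref{eq:main}. Under the literal reading of \cite[(11)]{xia}, the first case in the proof of Lemma~\ref{lem:variance} gives $h\le4|s|$ and the variance $|s|\,(h-|s|)\le3s^2$. Hence $\nu=3$, and $\phi$ vanishes for $t\le1/(4L)$. In the other direction, if $|s_i|\ge(\lceil z_i\rceil-\lfloor z_i\rfloor)/(4\sqrt u)$ for all $i$, then $\nu=4u$ by \eqref{eq:var}, and $\phi$ vanishes on the whole stepsize range in \eqref{eq:claim}.

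\textbf{Larger stepsizes without an additional term.} Let $\frac12\le Lt<1/(1+\rho)$. Inserting $\nE{\bsigma_3}\le\nE{\bs}\le(1+\rho)\,t\,\nE{\bg}$ into \eqref{eq:descent} shows that \eqref{eq:main} holds with $\phi=0$, provided that $1-\rho^2$ is replaced by $2\,(1+\rho)\,(1-Lt\,(1+\rho))$.

\section{Counterexamples}\label{sec:examples}

In all examples $n=1$ and $t=1$, and the computed derivatives lie in $\F$. The multiplication is then exact under both $\SR$ and $\SR_\varepsilon$, so the examples apply to \cite[Thm.~6]{xia} and \cite[Cor.~7]{xia} alike. They satisfy \eqref{eq:nostag}, and therefore both readings of \cite[(11)]{xia}.

The first two examples use {\sf bfloat16}, for which $u=2^{-8}$, and $L=\frac{125}{128}$. Then $Lt\,(1+2u)^2<1$. Let $y:=20480\in\F$; its neighbors in $\F$ are $y\pm128$.

\begin{example}[One step with the exact gradient]\label{ex:one}
Let $f(x)=\frac L2\,(x-x^*)^2$ with $x^*=y-65/L$, and start at $y$. The derivative $f'(y)=65$ is computed exactly, so we take $c=0$ and $a=\frac1{32}$. Then $u\le\frac a{4a+4}=\frac1{132}$, the gradient thresholds are zero, and \eqref{eq:uncorrelated} is trivial. Condition \eqref{eq:nostag} holds since $65>64$.

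The next iterate is $y$ or $y-128$, where $f'$ equals $65$ or $-60$. In both outcomes $\chi=65/L$ and
\[
f(\widehat x^{(1)})-f(x^*)\ge\big(\tfrac{60}{65}\big)^2\cdot\tfrac12L\chi^2>\tfrac56\cdot\tfrac12L\chi^2.
\]
However, $\gamma\ge\frac{15}{16}$ in all four statements, so $L\gamma>\frac45$, and the right-hand side of \eqref{eq:claim} for $k=1$ is less than $\frac56\cdot\frac12L\chi^2$.
\end{example}

With gradient errors permitted by \eqref{eq:errors}, even the order $1/k$ is lost.

\begin{example}[No convergence]\label{ex:two}
Prescribe the exact and computed derivatives by
\[
\begin{array}{l|rrr}
x & y-128 & y & y+128\\\hline
f'(x) & -50 & 75 & 192\\
f'(x)+\sigma_1 & -65 & 65 & 192
\end{array}
\]
and let $f'$ be continuous, linear between these points, and constant outside. Its slopes lie in $[0,L]$, so $f$ is convex with an $L$-Lipschitz derivative, and $x^*=y-76.8$. Assumption~\ref{ass} holds with $c=77$ and $a=\frac13$, because $|\sigma_1|\le15\le51\,c\,u$ and $\frac a{c+4a+4}=\frac1{247}$. All gradient thresholds are below $3$, and \eqref{eq:nostag} holds at the three points.

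Start at $y+128$. Then $z^{(1)}=y-64$, so $\widehat x^{(1)}$ is uniformly distributed on $\{y-128,y\}$. From either of these points the iteration moves to the other with probability $\frac{65}{128}$, and stays otherwise. The distribution therefore remains uniform. Condition \eqref{eq:uncorrelated} holds, as $\sigma_1^{(0)}=0$ and $(-15)(-50)+(-10)\cdot75=0$. Finally, $\chi=204.8$ and
\[
\E\,[\,f(\widehat x^{(k)})-f(x^*)\,]=\frac{50^2+75^2}{4L}=2080\qquad\text{for all }k\ge1,
\]
whereas the right-hand side of \eqref{eq:claim} tends to zero.
\end{example}

The last example shows that $1/(2L)$ is the exact threshold in Theorem~\ref{thm:sr}.

\begin{example}[The stepsize threshold]\label{ex:three}
Given $\frac12<L<1$, choose $r<a<1$ with $(1+r)L>1$, then $m\ge3$ with $(1+\frac1m)\,a<1$, and a power of two $H\ge2m$. Take a format that contains a gap $[x^*-H,\,x^*+H]$ and in which $u$ is so small that $r+4u\,(1+a)\le a$, that $L\,(1+2u)^2\le1$, and that some $\mu\in\F$ satisfies $H<\mu\le(1+r)LH$.

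Let $f(x)=\frac L2\,(x-x^*)^2$, with computed derivative $\pm\mu$ at $x^*\pm H$, and start at $x^*+H$. Since $\mu<2H$, the iterates never leave these two points, where $|f'|=LH>m$. All hypotheses of Theorem~\ref{thm:sr} hold with $c=r/u$ and $\chi=H$, but $\Delta_k=\frac12LH^2$ for every $k$. Hence $\phi$ cannot be omitted from \eqref{eq:main}. If $L>\frac23$, we can choose $a<\frac12$, so \cite[Thm.~6(i)]{xia} fails for every value of $Lt$ in $(\frac23,1)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence bounds of \cite{xia} from two observations. The hypotheses on the precision and on the gradient make the computed step accurate in a relative sense, and non-stagnation bounds the variance of the last rounding by the square of that step. The theorem for general rounding follows in full. The bounds for stochastic rounding follow for $t\le1/(2L)$, and they need an additional term on the original range of stepsizes. The threshold $1/(2L)$ is sharp for Theorem~\ref{thm:sr}. For the particular constants of \cite[Thm.~6(i)]{xia}, under \eqref{eq:nostag}, the largest admissible bound on $Lt$ lies between $\frac12$ and $\frac23$; we have not determined its value.

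\begin{thebibliography}{99}

\bibitem{as}
Ajalloeian, A., Stich, S.U.: On the convergence of SGD with biased gradients.
arXiv:2008.00051 (2020)

\bibitem{croci}
Croci, M., Fasi, M., Higham, N.J., Mary, T., Mikaitis, M.: Stochastic rounding: implementation, error analysis and applications.
R. Soc. Open Sci. \textbf{9}(3), 211631 (2022)

\bibitem{elarar}
El Arar, E.-M., Sohier, D., de Oliveira Castro, P., Petit, E.: Stochastic rounding variance and probabilistic bounds: A new approach.
SIAM J. Sci. Comput. \textbf{45} (2023). arXiv:2207.10321

\bibitem{gupta}
Gupta, S., Agrawal, A., Gopalakrishnan, K., Narayanan, P.: Deep learning with limited numerical precision.
In: Proc. 32nd Int. Conf. Mach. Learn., pp. 1737--1746 (2015)

\bibitem{higham}
Higham, N.J.: Accuracy and Stability of Numerical Algorithms.
SIAM (2002)

\bibitem{kim}
Kim, N., Park, S.: On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives.
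arXiv:2612.06845 (2026)

\bibitem{li}
Li, H., De, S., Xu, Z., Studer, C., Samet, H., Goldstein, T.: Training quantized nets: A deeper understanding.
In: Adv. Neural Inf. Process. Syst., vol.~30 (2017)

\bibitem{nesterov}
Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course.
Springer (2003)

\bibitem{vg}
Vernimmen, P., Glineur, F.: Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions.
Neurocomputing \textbf{660}, 131883 (2026). arXiv:2506.17145

\bibitem{xiaPL}
Xia, L., Massei, S., Hochstenbach, M.E.: On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak--{\L}ojasiewicz inequality.
arXiv:2301.09511 (2023)

\bibitem{xia}
Xia, L., Massei, S., Hochstenbach, M.E., Koren, B.: On the influence of stochastic roundoff errors and their bias on the convergence of the gradient descent method with low-precision floating-point computation.
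arXiv:2202.12276 (2022)

\end{thebibliography}

\end{document}
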